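# On the termination of conjugate gradient algorithms in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

The Wolfe–Lemaréchal form of the conjugate gradient algorithm uses only shortest vectors, so it makes sense in any smooth, strictly convex norm on $\mathbb R^n$. We ask how many combinations of gradients a deterministic algorithm of this form must store to minimize every strictly convex quadratic in $n$ exact line searches. The answer is governed by the least dimension $\rho$ of an axis about which the unit ball is, in suitable coordinates, a body of revolution. We construct an algorithm which stores $2\rho+1$ vectors and prove that at least $1+\frac13\min\{\rho,n-2\}$ are needed. If the norm is analytic away from the origin and $n\ge 3\rho+2$, the answer is exactly $2\rho+1$.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2, \tag{1.1}$$

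where $f$ is a quadratic function with a positive definite Hessian $A$. We write $g_k=\nabla f(x_k)$. Starting from the methods of Wolfe (1975) and Lemaréchal (1975), Pytlak (1994) introduced the family of directions

$$d_k=-p_k,\qquad p_0=g_0,\qquad p_k=Nr\,[g_k,\beta_kp_{k-1}], \tag{1.2}$$

where $Nr\,[a,b]$ is the shortest vector of the segment $[a,b]$. He found the values of $\beta_k$ which correspond to the Fletcher–Reeves and Polak–Ribière formulae. The scheme is also known as the method of shortest residuals (Hestenes (1980), Dai and Yuan (1999)).

Unlike the usual formulae for conjugate gradients, (1.2) contains no scalar product. Let $\|\cdot\|$ be any smooth, strictly convex norm, let $\|\cdot\|_*$ be its dual, and let $J=\nabla(\frac12\|\cdot\|^2)$ be the duality map. If $Nr$ refers to the dual norm, the direction finding problem behind (1.2) gives

$$d_k=-J^{-1}(p_k),\qquad p_0=g_0,\qquad p_k=Nr\,[g_k,\beta_kp_{k-1}]. \tag{1.3}$$

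Two questions arise. In which norms can $\beta_k$ be chosen so that (1.3) still solves (1.1) in $n$ steps? When this is impossible, how large a bundle must replace the single vector $p_{k-1}$?

To state the answers we call a subspace $Z$ an *axis* of the norm if it has a complement $E$, equipped with a Euclidean norm $|\cdot|$, such that

$$\|e+z\|\ \text{ depends only on } |e| \text{ and } z\qquad(e\in E,\ z\in Z). \tag{1.4}$$

The whole space is always an axis. Let $\rho$ be the least dimension of an axis, so that $\rho=0$ exactly when the norm comes from a scalar product.

We consider deterministic algorithms with exact line searches whose directions are $-J^{-1}(p_k)$, where $p_k$ is a linear combination of $g_k$ and of stored combinations of earlier gradients. Let $m_*$ be the least number of stored vectors which permits termination in $n$ steps on every problem (1.1). We prove that

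$$1+\tfrac13\min\{\rho,n-2\}\ \le\ m_*\ \le\ 2\rho+1, \tag{1.5}$$

and that $m_*=2\rho+1$ if the norm is real analytic away from the origin and $n\ge3\rho+2$.

Thus for $n\ge3$ the family (1.3) can terminate on all quadratics only in a Euclidean norm. For $n=2$ and $\beta_k\ge0$ it can do so exactly in Radon planes. However, short recurrences are not confined to these norms. The norm $((\sum_i x_i^2)^2+x_n^4)^{1/4}$ requires exactly three vectors in every dimension $n\ge5$. In contrast, the $\ell_p$ norm, $1<p<\infty$, $p\ne2$, requires at least $(n+1)/3$. The lower bounds apply to directions of the stated form; one can of course ignore the norm and run the Euclidean algorithm.

The closest precedent is the theorem of Faber and Manteuffel (1984), who fix a scalar product and determine the matrices which admit short recurrences. Here the matrix is any symmetric positive definite one, and the norm varies. In the matrix setting it is known that perturbations of low rank can be handled with a few extra vectors (Barth and Manteuffel (2000), Beckermann and Reichel (2008)). Our upper bound is a nonlinear analogue of that idea.

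In the Euclidean case the conjugate gradient direction is known to be opposite to the shortest vector in the affine hull of all the gradients (Hestenes (1980), Ek and Forsgren (2020)). Methods with nonlinear or variable preconditioners have been studied by Notay (2000) and Knyazev and Lashuk (2007), and Banach space methods with several stored directions by Heber, Schöpfer and Schuster (2019). We know of no earlier determination of the storage which a norm requires for termination.

Our lower bound rests on an extension of the Blaschke–Kakutani characterization of ellipsoids (Kakutani (1939)) to bodies of revolution. A different, local, extension was given by Ivanov, Mamaev and Nordskova (2025).

Section 2 defines the class of algorithms. Sections 3 and 4 prove the upper and lower bounds in (1.5), and Section 5 treats analytic norms. Section 6 gives rates of convergence which remain available with one or two stored vectors.

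Throughout, the norm is strictly convex and differentiable away from the origin. The standard scalar product is $\langle\cdot,\cdot\rangle$, and $\perp$ refers to it. We recall that $J$ is a strictly monotone homeomorphism, that $J(tx)=tJx$ for real $t$, that $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$, and that $J^{-1}=\nabla(\frac12\|\cdot\|_*^2)$. Hence a point $r$ of an affine set $H$ equals $Nr\,H$ if and only if

$$\langle v-r,J^{-1}r\rangle=0\qquad\forall v\in H. \tag{1.6}$$

## 2. A general algorithm

We study the following scheme.

ALGORITHM Parameter: an integer $m\ge1$. Data: $x_0$.

1. Put $k=0$ and $S_{-1}=\{0\}$.
2. If $g_k=0$ then STOP.
3. Put $W_k=S_{k-1}+\mathbb Rg_k$. Choose a vector $p_k\in W_k$ and a subspace $S_k\subset W_k$ with $\dim S_k\le m$.
4. Put $d_k=-J^{-1}(p_k)$, and let $x_{k+1}$ minimize $f$ on $x_k+\mathbb Rd_k$.
5. Replace $k$ by $k+1$ and return to Step 2.

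A *rule* makes the choices in Step 3 as arbitrary functions of the data $(x_i,f(x_i),g_i)$, $i\le k$. It is *terminating* if, for every problem (1.1) and every $x_0$, we have $g_k=0$ for some $k\le n$. The number $m_*$ is the least $m$ for which there is a terminating rule. The family (1.3) has $m=1$ and $S_k=\mathbb Rp_k$. Neither $m_*$ nor $\rho$ is affected by a linear change of variables.

For non-zero vectors $g_0,\dots,g_k$ put

$$r_i=Nr\,\mathrm{aff}\{g_0,\dots,g_i\},\qquad u_i=J^{-1}r_i. \tag{2.1}$$

We call $g_0,\dots,g_k$ a *chain* if $\langle g_j,u_i\rangle=0$ whenever $i<j\le k$. By (1.6), a chain satisfies

$$\langle g_j,u_i\rangle=\|u_i\|^2\quad(j\le i),\qquad \langle g_j,u_i\rangle=0\quad(j>i). \tag{2.2}$$

We associate with it the subspaces

$$G_k=\mathrm{span}\{g_i\}_{i\le k},\quad U_k=\mathrm{span}\{u_i\}_{i\le k},\quad T_k=\mathrm{span}\{g_i-g_0\}_{i\le k},\quad Y_k=T_k^\perp .$$

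LEMMA 1 Let $g_0,\dots,g_k$ be a chain.

(i) Both $\{g_i\}$ and $\{r_i\}$ are bases of $G_k$, and $\mathbb R^n=G_k\oplus U_k^\perp$. In particular $k<n$.

(ii) If $y\in Y_k$ and $Jy\in G_k$, then $y\in\mathbb Ru_k$.

(iii) If $g_i=\nabla f(x_i)$ and $x_{i+1}$ minimizes $f$ on $x_i+\mathbb Ru_i$ for all $i\le k$, then $\nabla f(x_{k+1})\in U_k^\perp$.

(iv) There is a strictly convex quadratic $f$ such that, for $i\le k$, the points $x_i=-\sum_{j<i}u_j$ satisfy

$$\nabla f(x_i)=g_i,\qquad f(x_i)=-\tfrac12\sum_{j<i}\|u_j\|^2. \tag{2.3}$$

*Proof.* (i) Suppose that $g_0,\dots,g_i$ are independent. Then $u_0,\dots,u_i$ are non-zero, and (2.2) gives a non-singular triangular matrix. Therefore $\mathbb R^n=G_i\oplus U_i^\perp$, and $g_{i+1}\in U_i^\perp\setminus\{0\}$ lies outside $G_i$. If $r_{i+1}$ were in $G_i$, it would lie in $\mathrm{aff}\{g_0,\dots,g_i\}$ and so equal $r_i$. This contradicts $\langle g_{i+1},u_{i+1}\rangle>0=\langle g_{i+1},u_i\rangle$.

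From now on $\sigma$ denotes the linear functional on $G_k$ with $\sigma(g_i)=1$ for all $i$.

(ii) Let $y\neq0$. Since $\|y\|^2=\sigma(Jy)\langle g_0,y\rangle$, we have $\sigma(Jy)\ne0$. The vector $Jy/\sigma(Jy)$ belongs to $\mathrm{aff}\{g_0,\dots,g_k\}$ and satisfies (1.6), so it equals $r_k$.

(iii) We have $x_{i+1}=x_i-\alpha_iu_i$ with $\alpha_i>0$. For $i<k$ it follows that $Au_i\in T_k$, so $\langle Au_i,u_k\rangle=0$. Hence $g_k-\alpha_kAu_k$ is orthogonal to $u_0,\dots,u_{k-1}$. It is orthogonal to $u_k$ by the line search.

(iv) By (i) we can extend the chain to $g_0,\dots,g_{n-1}$. Put $g_n=0$ and define $A$ by $Au_i=g_i-g_{i+1}$. By (2.2), $\langle Au_i,u_j\rangle=\delta_{ij}\|u_i\|^2$, so $A$ is symmetric and positive definite. Take $f(x)=\langle g_0,x\rangle+\frac12\langle Ax,x\rangle$. □

Parts (i) and (iii) show that the choice $p_k=r_k$ is terminating in every norm. The difficulty is to find $r_k$ without storing all of $G_k$.

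## 3. New conjugate gradient algorithms

Let $Z$ be an axis of dimension $\rho$. We choose coordinates in which $E=Z^\perp$ and $|\cdot|$ is the standard norm. Let $P$ be the orthogonal projection onto $Z$, and put $x_E=x-Px$.

The orthogonal transformations which fix $Z$ pointwise preserve both $\|\cdot\|$ and $\|\cdot\|_*$, and they commute with $J$. Using the reflections which also fix $x$, we see that $(Jx)_E$ is a multiple of $x_E$. If $x_E\ne0$, the factor is positive, by the strict monotonicity of $J$ at the pair $x$, $x-2x_E$. Thus

$$Jx=a(x)\,(x+\zeta(x)),\qquad a(x)>0,\quad \zeta(x)\in Z, \tag{3.1}$$

where we put $a(x)=1$ for $x\in Z$.

For a chain, let $z_i=r_i-a(u_i)u_i\in Z$. By Lemma 1(i) there is a linear map $\tau:G_k\to Z$ with $\tau r_i=z_i$. Define

$$\Lambda v=(\sigma(v),Pv,\tau v)\in\mathbb R\times Z\times Z.$$

Extending the chain does not change $\Lambda$ on $G_k$. Our rule is

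$$p_k=Nr\{v\in W_k:\sigma(v)=1\},\qquad S_k=W_k\cap(W_k\cap\ker\Lambda)^\perp. \tag{3.2}$$

THEOREM 1 On every problem (1.1) the rule (3.2) is well defined, gives $p_k=r_k$, and satisfies $\dim S_k\le2\rho+1$. Consequently it is terminating, and $m_*\le2\rho+1$.

*Proof.* Let $K_k=G_k\cap\ker\Lambda$. We show by induction that, until the Algorithm stops, the gradients form a chain, $p_k=r_k$, and

$$G_k=S_k\oplus K_k\qquad\text{(an orthogonal sum)}. \tag{3.3}$$

This is clear for $k=0$. Suppose that it holds up to $k$ and that $g_{k+1}\ne0$. By Lemma 1(iii), $g_{k+1}$ extends the chain. Hence $\langle g_{k+1},r_i\rangle=\langle g_{k+1},z_i\rangle$ for $i\le k$, that is,

$$\langle g_{k+1},v\rangle=\langle g_{k+1},\tau v\rangle\qquad\forall v\in G_k.$$

In particular $g_{k+1}\perp K_k$, so $G_{k+1}=W_{k+1}\oplus K_k$ is an orthogonal sum.

Write $r_{k+1}=w+v$ with $w\in W_{k+1}$ and $v\in K_k$. Then $\sigma(v)=0$, $v\in E$ and $v\perp w$. If $v\ne0$, the reflection in $v^\perp$ preserves the dual norm and maps $w+v$ to $w-v$. This is another point of $\mathrm{aff}\{g_0,\dots,g_{k+1}\}$, contrary to the uniqueness of the shortest vector. Therefore $r_{k+1}\in W_{k+1}$, and (3.2) gives $p_{k+1}=r_{k+1}$.

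Finally, $K_{k+1}=(W_{k+1}\cap\ker\Lambda)\oplus K_k$, which proves (3.3) for $k+1$. Since $\Lambda$ is injective on $S_k$, we have $\dim S_k\le2\rho+1$. A chain has at most $n$ terms, so the rule is terminating. □

REMARK The rule needs no hidden record of the past. It suffices to keep a basis of $S_{k-1}$ and the values of $\Lambda$ on it. These data and $\sigma(g_k)=1$ determine $p_k$, by a convex problem in at most $2\rho+1$ variables. Since $W_k=S_{k-1}+\mathbb Rp_k$, the map $\Lambda$ is then known on $W_k$. For $\rho=0$ we recover the Wolfe–Lemaréchal algorithm.

## 4. The storage needed for termination

We first show that a terminating rule is forced to use the vectors $r_k$.

LEMMA 2 Let $g_0,\dots,g_k$ be a chain. Apply a terminating rule to the function of Lemma 1(iv), starting at $x_0=0$. Then it generates the points $x_0,\dots,x_k$ of that lemma, and $p_i$ is a non-zero multiple of $r_i$ for $i\le k$.

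*Proof.* Consider iteration $j$ of any run from $x_0=0$ on a function $\langle g_0,x\rangle+\frac12\langle Ax,x\rangle$. Let $V=\mathrm{span}\{x_1,\dots,x_j\}$, and let $\mathcal F$ be the set of strictly convex functions of this form with the same restriction of $A$ to $V$. All members of $\mathcal F$ give the same $x_0,\dots,x_j$ and the same $d=d_j$. They also have the same minimizer $\hat x$ on $V$, and the same gradient $\hat g\in V^\perp$ there.

Call the position *open* if $\hat g\ne0$ or $V=\mathbb R^n$. Put

$$\Phi=n-\dim V+\delta,$$

where $\delta=0$ if $x_j=\hat x$ and $\delta=1$ otherwise. In an open position, $\Phi>0$ implies $g_j\ne0$.

We claim that, in an open position with $\Phi>0$, we can choose $f\in\mathcal F$ so that the next position is open and $\Phi$ decreases by at most one. Moreover, if $\delta=0$ then $\Phi$ does not decrease unless

$$\langle g_j,d\rangle\ne0\qquad\text{and}\qquad d\in N:=(AV)^\perp. \tag{4.1}$$

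*Case (a)* If $\langle g_j,d\rangle=0$, then $x_{j+1}=x_j$ and nothing changes.

*Case (b)* If $\langle g_j,d\rangle\ne0$ and $d\in V$, then $\delta=1$ and $V$ does not change, so the claim holds.

*Case (c)* Let $\langle g_j,d\rangle\ne0$ and $d\notin V$. Then $x_{j+1}=x_j+\alpha d$ with $\alpha\ne0$, and $V$ becomes $V'=V+\mathbb Rd$. We have $\mathbb R^n=V\oplus N$, and within $\mathcal F$ the form $\langle A\cdot,\cdot\rangle$ on $N$ is an arbitrary positive definite form. Write $d=v+w$ with $v\in V$ and $0\ne w\in N$, and put $c=\langle Aw,w\rangle$. The new minimizer and gradient are

$$\hat x'=\hat x-c^{-1}\langle\hat g,w\rangle w,\qquad \hat g'=\hat g-c^{-1}\langle\hat g,w\rangle Aw.$$

The equality $x_{j+1}=\hat x'$ requires

$$\alpha v=\hat x-x_j,\qquad \alpha c=-\langle\hat g,w\rangle. \tag{4.2}$$

If $\delta=0$, then $\Phi$ decreases by at most one, and by (4.2) it can decrease only if $v=0$. If $\delta=1$, the first equation allows at most one value of $\alpha$, so the second allows at most one value of $c$. We choose a different $c>0$, and then $\delta$ remains equal to one.

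If $V'\ne\mathbb R^n$, then $\dim V^\perp\ge2$, and $Aw$ can be any vector of $V^\perp$ with $\langle Aw,w\rangle=c$. Taking it not parallel to $\hat g$ gives $\hat g'\ne0$. This proves the claim.

Now suppose that the rule has generated the points $x_0,\dots,x_i$ of Lemma 1(iv), where $i\le k$. The position is open, with $\delta=0$, $\Phi=n-i$ and $AV=T_i$. If (4.1) failed, repeated use of the claim would give a function for which $\Phi>0$ at every iteration up to and including the $n$th. This is impossible for a terminating rule.

Hence $0\ne d_i\in Y_i$. Since $Jd_i=-p_i\in G_i$, Lemma 1(ii) shows that $d_i$ is a multiple of $u_i$. If $i<k$, the line search gives $x_i-u_i$, and the induction continues. □

The next lemma describes what the stored subspace must be able to produce.

LEMMA 3 Let $g_0,\dots,g_k$ be a chain with $k\le n-2$.

(i) If $y\in Y_k\setminus\mathbb Ru_k$ and $\langle g_0,y\rangle\ne0$, the chain can be extended so that $u_{k+1}$ is a multiple of $y$.

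(ii) There is a subspace $S$ with $\dim S\le m_*$ and

$$J(Y_k)\subset S+U_k^\perp. \tag{4.3}$$

*Proof.* (i) Scale $y$ so that $\langle g_0,y\rangle=\|y\|^2$. Write $Jy=v+g$ with $v\in G_k$ and $g\in U_k^\perp$. Then

$$\|y\|^2=\sigma(v)\|y\|^2+\langle g,y\rangle,\qquad \langle Jy,u_k\rangle=\sigma(v)\|u_k\|^2,\qquad \langle Ju_k,y\rangle=\|y\|^2.$$

If $\langle g,y\rangle=0$, then $\sigma(v)=1$ and $\langle Jy-Ju_k,y-u_k\rangle=0$. This gives $y=u_k$, which was excluded. We may therefore put $g_{k+1}=\|y\|^2g/\langle g,y\rangle$. This extends the chain, with $y\in Y_{k+1}$ and $Jy\in G_{k+1}$, and Lemma 1(ii) applies.

(ii) Take a terminating rule with $m=m_*$, and apply Lemma 2 to each extension from (i). By (2.3), the data up to iteration $k$ do not depend on the extension. Hence neither does $S=S_k$. We obtain $Jy\in\mathbb Rp_{k+1}\subset S+U_k^\perp$. The vectors $y$ allowed in (i) are dense in $Y_k$, because $\dim Y_k\ge2$ and $\langle g_0,u_k\rangle>0$. Continuity of $J$ gives (4.3). □

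LEMMA 4 Every subspace $Y\subset\mathbb R^n$ satisfies $\dim\mathrm{span}\,J(Y)\le\dim Y+m_*-1$.

*Proof.* We may assume that $\dim Y=n-k\ge2$. Since $\dim U_k^\perp=n-k-1$, by (4.3) it suffices to find a chain with $Y_k=Y$.

Choose subspaces $T_0\subset\dots\subset T_k=Y^\perp$ with $\dim T_i=i$, and a coset $H_k$ of $T_k$ which does not contain zero. For $i=k-1,\dots,0$ choose a coset $H_i\subset H_{i+1}$ of $T_i$ which does not contain $Nr\,H_{i+1}$. Put $u_i=J^{-1}(Nr\,H_i)$.

By (1.6), $u_i$ is orthogonal to $T_i$ but not to $T_{i+1}$. The equations $\langle g,u_j\rangle=0$, $j<i$, therefore form a non-singular triangular system on $H_i$. Let $g_i\in H_i$ be its solution; it is non-zero. We have $g_{i+1}\notin H_i$, because $\langle\cdot,u_i\rangle=\|u_i\|^2>0$ on $H_i$. Thus $H_i=\mathrm{aff}\{g_0,\dots,g_i\}$ for all $i$, and we have the required chain. □

We now use the theorem of Kakutani (1939): *a real normed space of dimension at least three is an inner product space if each of its two-dimensional subspaces is the range of a linear projection of norm one.* The case $c=0$ of the following result is a form of that theorem.

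THEOREM 2 Let $c\ge0$ be an integer. If $\dim\mathrm{span}\,J(Y)\le\dim Y+c$ for every subspace $Y$, then $\min\{\rho,n-2\}\le3c$.

*Proof.* Call $\dim\mathrm{span}\,J(Y)-\dim Y$ the excess of $Y$. Start with $Y=\{0\}$, and enlarge $Y$ by one or two dimensions whenever this increases the excess. The process stops after at most $c$ enlargements. For the final $Y$, the space $F=\mathrm{span}\,J(Y)$ has dimension at most $3c$.

Put $E=F^\perp$. If $\dim E\le2$, then $n-2\le3c$. Suppose therefore that $\dim E\ge3$. Let $Q(x)$ be the restriction to $E$ of the functional $\langle Jx,\cdot\rangle$. Adding two vectors to $Y$ increases $\dim\mathrm{span}\,J(Y)$ by at most two. Hence

$$\dim\mathrm{span}\,Q(\mathrm{span}\{x,x'\})\le2\qquad\forall x,x'\in\mathbb R^n. \tag{4.4}$$

*Step 1: the norm is Euclidean on $E$.* Let $\Pi\subset E$ be a two-dimensional subspace, and let $N=E\cap J(\Pi)^\perp$. By (4.4), $N$ has codimension at most two in $E$. Also $N\cap\Pi=\{0\}$, so $E=\Pi\oplus N$. For $y\in\Pi$ and $e\in N$ we have

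$$\|y\|^2=\langle Jy,y+e\rangle\le\|y\|\,\|y+e\|.$$

The projection onto $\Pi$ along $N$ thus has norm one, and Kakutani's theorem applies. We write $|\cdot|$ for the norm on $E$ and use its scalar product to identify $E$ with its dual. Then $Q(e)=e$ for $e\in E$.

*Step 2: the norm is radial on each coset of $E$.* Let $Z$ be the set of vectors which are shortest in their coset of $E$. Fix $z\in Z$, and put $\varphi(e)=\frac12\|z+e\|^2$ for $e\in E$. This function is strictly convex and grows quadratically. Its gradient $q(e)=Q(z+e)$ therefore maps $E$ onto $E$ and vanishes only at zero.

By (4.4), the vectors $q(e)$, $q(e')$ and $Q(e-e')=e-e'$ are linearly dependent. So any two of the lines $e+\mathbb Rq(e)$, $e\ne0$, lie in a common affine plane.

Choose three of these lines with independent directions. They meet in pairs and do not lie in one plane, so they have a common point $e_*$. If another line of the family missed $e_*$, the plane through that line and $e_*$ would contain all three, which is impossible. Hence $q(e)$ is a multiple of $e-e_*$ for every $e\ne e_*$.

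It follows that $\varphi$ is constant on spheres with centre $e_*$. Its unique minimizer is zero, so $e_*=0$. Thus $\|z+e\|$ depends only on $z$ and $|e|$, and $Q(z+e)$ is a non-zero multiple of $e$ for $e\ne0$.

*Step 3: $Z$ is a subspace.* The set $Z$ is closed under multiplication by scalars. Let $z,z'\in Z$, and write $z+z'=z''+e_0$ with $z''\in Z$ and $e_0\in E$. Take independent $e,e'\in E$, and apply (4.4) to $z+e$, $z'+e'$ and their sum. Step 2 gives $e_0+e+e'\in\mathrm{span}\{e,e'\}$. So $e_0$ lies in every two-dimensional subspace of $E$, and $e_0=0$.

Consequently $Z$ is an axis, and $\rho\le\dim Z=\dim F\le3c$. □

THEOREM 3 For every smooth, strictly convex norm, $m_*\ge1+\frac13\min\{\rho,n-2\}$.

*Proof.* By Lemma 4 we can take $c=m_*-1$ in Theorem 2. □

The linear isometries of the $\ell_p$ norm, $1<p<\infty$, $p\ne2$, are the signed permutations. Since they are finite in number, (1.4) forces $\dim E\le1$. Hence $m_*\ge(n+1)/3$ for these norms.

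We can now answer the first question of Section 1.

COROLLARY 1 A terminating rule of the form (1.3), with $\beta_k\ge0$, exists if and only if one of the following holds:

(i) $n\ge3$ and the norm comes from a scalar product;

(ii) $n=2$ and $\langle Jx,y\rangle=0$ implies $\langle Jy,x\rangle=0$.

In both cases $\beta_k=1$ is terminating.

*Proof.* For $n\ge3$, necessity follows from Theorem 3, and sufficiency is the result of Wolfe and Lemaréchal.

Let $n=2$, and let $g_0,g_1$ be a chain. The function $\psi(\lambda)=\frac12\|(1-\lambda)g_0+\lambda g_1\|_*^2$ has $\psi'(0)<0$. Hence $r_1\in[g_0,g_1]$ if and only if

$$\psi'(1)=\|g_1\|_*^2-\langle g_0,J^{-1}g_1\rangle\ge0. \tag{4.5}$$

Under (ii) the last scalar product vanishes. Then $\beta_1=1$ gives $p_1=r_1$, which is terminating.

Conversely, suppose that (1.3) is terminating. The vector $p_1$ is a non-negative combination of $g_0$ and $g_1$, so Lemma 2 gives $r_1\in[g_0,g_1]$ for every chain. Apply (4.5) to the chains $g_0,tg_1$ with small $t$ of either sign. We obtain $\langle g_0,J^{-1}g_1\rangle=0$, which is (ii). □

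Condition (ii) says that Birkhoff orthogonality is symmetric. It defines the Radon planes, which need not be Euclidean (see Martini, Swanepoel and Weiss (2001)).

## 5. The exact storage for analytic norms

We now show that the rule (3.2) is optimal for analytic norms when the dimension is large enough.

THEOREM 4 If the norm is real analytic away from the origin and $n\ge3\rho+2$, then $m_*=2\rho+1$.

*Proof.* By Theorem 1 only the lower bound is needed, and we may assume that $\rho\ge1$. We use the coordinates of Section 3. On the connected set $\Omega=\mathbb R^n\setminus Z$ put

$$\omega(x)=(Px,\zeta(x))\in Z\times Z.$$

The functions $a$ and $\omega$ are analytic on $\Omega$ and depend only on $(|x_E|,Px)$. For $t\ne0$ they satisfy $a(tx)=a(x)$ and $\omega(tx)=t\omega(x)$.

*Step 1: the values of $\omega$ on any non-empty open subset of $\Omega$ span $Z\times Z$.* Otherwise, by analyticity, there is a relation

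$$\langle\zeta(x),z_0\rangle+\langle Px,z_1\rangle=0\qquad\forall x\in\Omega,$$

with $z_0,z_1\in Z$ not both zero. Clearly $z_0\ne0$. With $w=z_0-z_1$, (3.1) gives

$$\langle Jx,z_0\rangle=a(x)\langle x,w\rangle,\qquad \langle Jx,e\rangle=a(x)\langle x,e\rangle\quad(e\in E). \tag{5.1}$$

Fix $e\in E$ with $|e|=1$, and let $Kx=\langle x,e\rangle z_0-\langle x,w\rangle e$. By (5.1) and continuity, $\langle Jx,Kx\rangle=0$ for all $x$. Hence the maps $\exp(tK)$ are isometries. We have $Ke=z_0$ and $Kz_0=-\gamma e$, where $\gamma=\langle z_0,w\rangle$. The orbit of $e$ is bounded, so $\gamma>0$.

Put $Z'=Z\cap w^\perp$. Every $x$ can be written uniquely as $x_E+tz_0+z'$ with $z'\in Z'$. By (5.1), the derivative of $\|x\|^2$ with respect to $(x_E,t)$ is $a(x)$ times that of $|x_E|^2+\gamma t^2$ on $\Omega$. The part of an ellipsoid $|x_E|^2+\gamma t^2=\text{const}$ on which $x_E\ne0$ is connected and dense in it. So, for fixed $z'$, the norm is constant on each such ellipsoid. This makes $Z'$ an axis of dimension $\rho-1$, a contradiction.

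*Step 2: two spanning sets.* Let $g_0,\dots,g_k$ be a chain with

$$k\le2\rho,\qquad G_k\cap Z=\{0\}. \tag{5.2}$$

Then $P(Y_k)=Z$. The space $E_k=Y_k\cap E=(T_k+Z)^\perp$ has dimension $n-k-\rho\ge2$. Since $g_0\notin T_k+Z$, the functional $\langle g_0,\cdot\rangle$ is not zero on $E_k$. Since $T_k+Z$ is a hyperplane in $G_k+Z$, we also have $E_k\not\subset G_k+Z$. Therefore

$$O_k=\{y\in Y_k:\ y\notin E_k^\perp,\ \langle g_0,y\rangle\ne0,\ y\notin G_k+Z\}$$

is open and dense in $Y_k$. We claim that the values on $O_k$ of each of the maps

$$\xi(y)=\big(\langle g_0,y\rangle,\ \omega(y)\big),\qquad \eta(y)=\Big(\frac{\|y\|^2}{a(y)\langle g_0,y\rangle},\ \omega(y)\Big)$$

span $\mathbb R\times Z\times Z$.

Write $y=e+h$ with $0\ne e\in E_k$ and $h\in Y_k\cap E_k^\perp$. Then $|y_E|^2=|e|^2+|h_E|^2$ and $Py=Ph$, and $h\mapsto Ph$ is an isomorphism onto $Z$. So the image of $O_k$ under $y\mapsto(|y_E|,Py)$ is open. By Step 1, any non-trivial linear relation satisfied by $\xi$ or by $\eta$ on $O_k$ must involve the first component.

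Such a relation would make $\langle g_0,y\rangle$ a function of $(|y_E|,Py)$ on $O_k$. This is impossible: a suitable small rotation of $e$ within $E_k$ changes the former and preserves the latter. The claim follows.

*Step 3: a chain from which nothing can be discarded.* We construct a chain satisfying (5.2), with $k=2\rho$, for which $\eta(u_0),\dots,\eta(u_{2\rho})$ are independent. Begin with any $g_0\notin Z$.

Given such a chain with last index $k<2\rho$, use Step 2 to choose $y\in O_k$ with $\eta(y)$ outside the span of $\eta(u_0),\dots,\eta(u_k)$. Since $\eta(ty)=t\eta(y)$, we have $y\notin\mathbb Ru_k$. By Lemma 3(i) we can extend the chain so that $u_{k+1}$ is a multiple of $y$. Then $G_{k+1}=G_k+\mathbb RJy$, and $Jy\notin G_k+Z$ by (3.1). Hence (5.2) is preserved.

Now let $k=2\rho$. By (2.2), $\eta(u_i)=(1/a(u_i),\omega(u_i))$. For $y\in O_k$ we have $\langle Ju_i,y\rangle=\langle g_0,y\rangle$. Applying (3.1) to both $y$ and $u_i$, we obtain

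$$\frac{\langle Jy,u_i\rangle}{a(y)}=\frac{\langle g_0,y\rangle}{a(u_i)}+\langle\zeta(y),Pu_i\rangle-\langle\zeta(u_i),Py\rangle. \tag{5.3}$$

The right-hand side is a non-degenerate bilinear form evaluated at $\xi(y)$ and $\eta(u_i)$. The vectors $\eta(u_i)$ form a basis of $\mathbb R\times Z\times Z$, and the vectors $\xi(y)$ span it. Consequently the vectors $(\langle Jy,u_i\rangle)_{i=0}^{2\rho}$, $y\in Y_k$, span $\mathbb R^{2\rho+1}$. By (4.3) they lie in a linear image of $S$, so $m_*\ge\dim S\ge2\rho+1$. □

For example, the norm $((\sum_ix_i^2)^2+x_n^4)^{1/4}$ is strictly convex and analytic away from zero. It is not Euclidean, and the last coordinate line is an axis. Thus $\rho=1$, and $m_*=3$ for all $n\ge5$.

## 6. Algorithms with one or two stored vectors

Our lower bounds concern finite termination, and they do not preclude fast convergence with small storage. Suppose that

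$$\mu\|x\|^2\le\langle Ax,x\rangle\le L\|x\|^2\qquad\forall x,$$

where $\mu>0$, and put $\kappa=L/\mu$. With $p_0=g_0$, consider the rules

$$p_{k+1}=Nr\,\mathrm{aff}\{p_k,g_{k+1}\}, \tag{6.1}$$

$$p_{k+1}=Nr\,\mathrm{aff}\{p_k,g_k,g_{k+1}\}, \tag{6.2}$$

which have $m=1$ and $m=2$, respectively. For the second estimate below we assume that

$$\|r+v\|_*^2\le\|r\|_*^2+2\langle v,J^{-1}r\rangle+D\|v\|_*^2\qquad\forall r,v. \tag{6.3}$$

For the $\ell_p$ norm with $1<p\le2$, this standard inequality holds with $D=1/(p-1)$.

THEOREM 5 Let $\bar x$ solve (1.1), and put $\Delta_k=2(f(x_k)-f(\bar x))$. Until the Algorithm stops,

(i) both rules give $\Delta_{k+1}\le(1-1/\kappa)\Delta_k$;

(ii) under (6.3), the rule (6.2) gives $\Delta_k\le\sqrt\kappa\,\big(1-1/\sqrt{D\kappa}\big)^k\Delta_0$.

*Proof.* Put $R_k=\|p_k\|_*^2$ and $c_k=\langle Ad_k,d_k\rangle$. By (1.6), $\langle g_k,d_k\rangle=\langle p_k,d_k\rangle=-R_k$. We claim that

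$$\langle p_k-g_k,x_k-\bar x\rangle=0. \tag{6.4}$$

This is true for $k=0$. If it holds for $k$, then $p_k-g_k$ is orthogonal to $x_{k+1}-\bar x$, because it is orthogonal to $d_k$. The line search and the symmetry of $A$ give

$$\langle g_k-g_{k+1},x_{k+1}-\bar x\rangle=\langle x_k-x_{k+1},g_{k+1}\rangle=0.$$

Since $p_{k+1}-g_{k+1}$ is a combination of $p_k-g_k$ and $g_k-g_{k+1}$, (6.4) holds for $k+1$.

Thus $\Delta_k=\langle p_k,x_k-\bar x\rangle\le(R_k\Delta_k/\mu)^{1/2}$. Together with the line search this gives

$$R_k\ge\mu\Delta_k,\qquad \Delta_k-\Delta_{k+1}=R_k^2/c_k. \tag{6.5}$$

Part (i) follows from $c_k\le LR_k$.

The affine set in (6.2) contains the line $p_k+\mathbb RAd_k$. By (6.3) and the inequality $\|Ax\|_*^2\le L\langle Ax,x\rangle$,

$$R_{k+1}\le\min_t\,(R_k-2tc_k+DLt^2c_k)=R_k-\frac{c_k}{DL}.$$

By (6.5), the numbers $s=1-R_{k+1}/R_k$ and $s'=1-\Delta_{k+1}/\Delta_k$, which lie in $[0,1]$, satisfy $ss'\ge1/(D\kappa)$. Since $(1-s)(1-s')\le(1-\sqrt{ss'})^2$, we obtain

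$$\mu\Delta_k^2\le R_k\Delta_k\le\big(1-1/\sqrt{D\kappa}\big)^{2k}R_0\Delta_0.$$

Finally $R_0\le L\Delta_0$, which gives (ii). □

Iteration counts of order $\sqrt{D\kappa}$, up to a logarithm, are already obtainable by restarting accelerated methods such as that of Nesterov (2005). Theorem 5 shows that the shortest residual scheme achieves them on quadratics without restarts or knowledge of the constants. In the $\ell_p$ norm with fixed $1<p<2$, two stored vectors therefore preserve the square root in the conjugate gradient estimate, while termination needs at least $(n+1)/3$.

We have not determined whether (6.1) also has the square-root rate under (6.3). Outside the assumptions of Theorem 4, the exact value of $m_*$ within the bounds (1.5) remains open in general.

## References

BARTH, T., & MANTEUFFEL, T. 2000 Multiple recursion conjugate gradient algorithms. Part I: sufficient conditions. *SIAM J. Matrix Anal. Appl.* **21**, 768–796.

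BECKERMANN, B., & REICHEL, L. 2008 The Arnoldi process and GMRES for nearly symmetric matrices. *SIAM J. Matrix Anal. Appl.* **30**, 102–120.

DAI, Y. H., & YUAN, Y. 1999 Global convergence of the method of shortest residuals. *Numer. Math.* **83**, 581–598.

EK, D., & FORSGREN, A. 2020 An optimization derivation of the method of conjugate gradients. arXiv:2011.02337.

FABER, V., & MANTEUFFEL, T. 1984 Necessary and sufficient conditions for the existence of a conjugate gradient method. *SIAM J. Numer. Anal.* **21**, 352–362.

HEBER, F., SCHÖPFER, F., & SCHUSTER, T. 2019 Acceleration of sequential subspace optimization in Banach spaces by orthogonal search directions. *J. Comput. Appl. Math.* **345**, 1–22.

HESTENES, M. R. 1980 *Conjugate Direction Methods in Optimization.* New York: Springer.

IVANOV, S., MAMAEV, D., & NORDSKOVA, A. 2025 Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem. *J. Funct. Anal.* **289**, 111063.

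KAKUTANI, S. 1939 Some characterizations of Euclidean space. *Japan. J. Math.* **16**, 93–97.

KNYAZEV, A. V., & LASHUK, I. 2007 Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.* **29**, 1267–1280.

LEMARÉCHAL, C. 1975 An extension of Davidon methods to nondifferentiable problems. *Math. Program. Study* **3**, 95–109.

MARTINI, H., SWANEPOEL, K. J., & WEISS, G. 2001 The geometry of Minkowski spaces – a survey. Part I. *Expo. Math.* **19**, 97–142.

NESTEROV, YU. 2005 Smooth minimization of non-smooth functions. *Math. Program.* **103**, 127–152.

NOTAY, Y. 2000 Flexible conjugate gradients. *SIAM J. Sci. Comput.* **22**, 1444–1460.

PYTLAK, R. 1994 On the convergence of conjugate gradient algorithms. *IMA J. Numer. Anal.* **14**, 443–460.

WOLFE, P. 1975 A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* **3**, 145–173.
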